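# Optimal Decisions One Image at a Time: Prophet Inequalities for Intersection-over-Union

Claude

*Autonomous unpublished manuscript*

## Abstract

Segmentation benchmarks pool the intersection-over-union (IoU) counts of all test images. As a result the optimal labeling of one image depends on the others, even if they are independent of it. We determine how large this effect can be, for any number of images and classes, assuming that the posterior factorizes over images. If some label is left out of the class average, a vote among posterior samples of each single image has at most 3/2 times the expected loss of the optimal joint decision. The factor 3/2 is best possible, already for i.i.d. test sets of any size $N\ge2$. If all $K$ labels are scored, the best factor lies between $2-2/K$ and $2$. The joint score is at most the square root of the best image-by-image score, so it is larger by at most 1/4. The exponent and the constant 1/4 are optimal if the observations may be dependent or their distribution is unknown. For independent images of known distribution with conditionally independent pixels, the optimal exponent is 2/3.

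## 1. Introduction

A probabilistic vision system turns an image into a posterior distribution and the posterior into a decision. Decision theory prescribes the second step: choose the labeling of largest expected utility. When the utility is a sum over images, this can be done for each image by itself.

The standard utility in semantic segmentation is not such a sum. For each class it divides the intersection by the union, with both counted over the whole test set. Nowozin [12] studied optimal decisions for this score and optimized over millions of pixels jointly. He closed with an objection to the score itself: it allows the decision on one image to be improved by looking at future, independent images.

He did not quantify the improvement. Its size matters, because deployed systems label one image at a time. If joint decisions could be far better, then every such system would be far from optimal for the score it is judged by, however accurate its posterior.

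In this work we prove sharp bounds on the improvement. They are *prophet inequalities*: they compare a decision maker who sees one image with a prophet who sees them all. The rule behind our main bound needs only posterior samples and does not need to know how the score will be pooled.

### 1.1. Prior Work

Tarlow and Adams [13] and Nowozin [12] maximize an approximation of the expected IoU by local search. Dai and Li [5] give the optimal rule for one class in one image with conditionally independent pixels. Wang and Dai [15, 16] extend this approach to local dependence and resolve conflicts between classes greedily. For one class and an explicit list of masks, Chierichetti et al. [3] give an approximation scheme, which improves on the factor 2 implied by the triangle inequality. None of these works restricts what a decision may depend on. Wang et al. [14] compare pooled and per-image scores as evaluation measures.

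The closest results are asymptotic. For binary classification of i.i.d. instances, Dembczyński et al. [6] show under regularity conditions that optimizing for a given test set and optimizing for the population agree in the limit. Kotłowski et al. [10] prove regret bounds for online decisions under smooth concave metrics. These results give no uniform bound when a class is dominated by a few images.

Prophet inequalities go back to Krengel and Sucheston [11], and additive ones to Hill and Kertz [9]. We borrow two tools. The first is Broder's representation of the IoU as a collision probability [2], which Zhang [17] has recently used to build surrogate losses. The second is the simulation of unseen inputs by independent copies, as in [7].

Our square-root bound is the IoU form of a familiar fact about guessing with a posterior sample [1, 4]. It also follows from the positive definiteness of the IoU [8]. To our knowledge the factor 3/2, the exponent 2/3 and the matching examples are new.

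**Contributions.** 1. We give an image-by-image rule whose loss is within the optimal factor 3/2 of the best joint decision when one label is unscored. Without such a label we determine the optimal factor up to $2/K$ (Theorem 3). 2. We show that the largest gain in score is 1/4 when the observations may be dependent (Theorem 4). 3. Under the assumptions of [12], independent images and conditionally independent pixels, we show that the joint score is at most of order $V^{2/3}$, where $V$ is the best image-by-image score. This order is attained (Theorem 5).

## 2. Problem and Main Results

Let $\mathcal Y$ be a finite set of at least two labels. Let $\mathcal C\subseteq\mathcal Y$ be the set of *scored* classes, with $K=|\mathcal C|\ge1$. A label outside $\mathcal C$ is called *spare*. It may be a background class that is not averaged, or a permitted "void" output.

A *model* is a finitely supported distribution of observations $x=(x_1,\dots,x_N)$ and true labelings $z=(z_1,\dots,z_N)$. The observation $x_t$ determines the finite pixel set $\mathcal V_t$ of image $t$, and $\mathcal V$ is the disjoint union of these sets. Throughout we assume

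$$p(z\mid x)=\prod_{t=1}^N p_t(z_t\mid x_t).\tag{1}$$

This holds if the images, meaning the pairs $(x_t,z_t)$, are independent. It also allows dependent observations. The pixels within an image may depend on each other arbitrarily.

**Definition 1** (Pooled IoU Utility). For $A,Z\subseteq\mathcal V$ let $J(A,Z)=|A\cap Z|/|A\cup Z|$, with $0/0=0$. Let $A_k$ and $Z_k$ be the sets of pixels labeled $k$ by a decision $y$ and by the truth $z$. The utility is

$$U(z,y)=\frac1K\sum_{k\in\mathcal C}J(A_k,Z_k),$$

and the loss is $1-U$.

**Problem 2** (Value of the Other Images). A decision rule is *joint* if its labeling of image $t$ may depend on all of $x$. It is *sequential* if this labeling depends only on $x_1,\dots,x_t$, and *separable* if it depends only on $x_t$. Compare the largest expected utilities

$$V_{\rm sep}\le V_{\rm seq}\le V_{\rm joint}$$

of the three kinds of rules.

Rules know the model and may use a common random seed that is independent of $(x,z)$. Fixing the best seed shows that each optimum is attained by a deterministic rule. Our main result concerns the loss.

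**Theorem 3** (Loss). *If there is a spare label, then*

$$1-V_{\rm sep}\le\tfrac32\,(1-V_{\rm joint}).\tag{2}$$

*Without a spare label, (2) holds with the factor 2. Conversely, for every $N\ge2$ and $\varepsilon>0$ there are models with i.i.d. images in which $(1-V_{\rm sep})/(1-V_{\rm joint})$ is at least*

*(a) $3/2-\varepsilon$, with $K=2$ and a spare label;*

*(b) $2-2/K-\varepsilon$, with any given $K\ge2$ and no spare label.*

For low scores a second bound is stronger. Define

$$g(v)=\max\Big\{v^2,\ \frac{3v-1}{2}\Big\}.$$

The first term is the maximum on $[0,1/2]$ and the second on $[1/2,1]$.

**Theorem 4** (Score). *Every model satisfies $V_{\rm sep}\ge V_{\rm joint}^2$, and hence $V_{\rm joint}-V_{\rm sep}\le1/4$. With a spare label, $V_{\rm sep}\ge g(V_{\rm joint})$.*

*Conversely, let $v\in\{\frac12,\frac13,\frac14,\dots\}\cup[\frac12,1]$ and $\varepsilon>0$. The following hold with or without a spare label, for suitable large $K$ and $N$.*

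*(a) There is a model with dependent observations in which $V_{\rm joint}\ge v-\varepsilon$ and $V_{\rm seq}\le g(v)+\varepsilon$.*

*(b) Consider any rule that labels an image from its posterior alone, without knowing the distribution of the observations. There is a model with i.i.d. images and $V_{\rm joint}\ge v-\varepsilon$ on which this rule scores at most $g(v)+\varepsilon$.*

At $v=1/2$ these examples approach the gap 1/4. When the images are independent and their distribution is known, a separable rule can simulate the images it does not see. With conditionally independent pixels we show that this changes the exponent.

**Theorem 5** (Independent Images and Pixels). *Suppose that the images are independent and that each $p_t(\cdot\mid x_t)$ is a product over pixels. Then*

$$V_{\rm joint}\le23\,V_{\rm sep}^{2/3}.$$

*With or without a spare label, there are such models with i.i.d. images, arbitrarily small $V_{\rm sep}>0$, and $V_{\rm joint}\ge V_{\rm sep}^{2/3}/15$.*

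Section 3 proves the guarantees and Section 4 constructs the examples.

## 3. Method

### 3.1. Voting among Posterior Samples

Order the pixels by a uniformly random permutation $\sigma$, and let $h(A)$ be the first pixel of $A$, with $h(\emptyset)=\bot$. The first pixel of $A\cup Z$ is uniform on that set. Therefore [2]

$$J(A,Z)=P_\sigma\big(h(A)=h(Z)\neq\bot\big).\tag{3}$$

We look for a rule that reproduces the first pixel of the prophet's mask without knowing the mask or the order.

Call a measurable map $D:\{0,1\}^{\mathbb N}\to\{0,1\}$ a *vote* if it is nondecreasing and if $D(b)=1$ implies $D(1-b)=0$. Let $\phi_D(\pi)$ be the probability that $D(b)=1$ for independent Bernoulli($\pi$) bits. Given sets $Z^1,Z^2,\dots$, we hold the vote at every pixel and obtain the mask

$$\hat A=\Big\{i:\ D\big(1_{\{i\in Z^1\}},1_{\{i\in Z^2\}},\dots\big)=1\Big\}.\tag{4}$$

The next result reduces the analysis of $\hat A$ to a function of one variable.

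**Proposition 6.** *Let $Z,Z^1,Z^2,\dots$ be i.i.d. random subsets of a finite set and let $A$ be a fixed subset. There is a random variable $\pi\in[0,1]$ such that, for every vote $D$,*

$$\mathbb E\,J(A,Z)=\mathbb E\,\pi,\qquad \mathbb E\,J(\hat A,Z)\ge\mathbb E\,[\pi\,\phi_D(\pi)].$$

*Proof.* If $A=\emptyset$, take $\pi=0$. Otherwise draw $\sigma$ independently of the sets and let

$$\pi=P\big(h(Z)=h(A)\mid\sigma\big).$$

The first identity follows from (3).

Fix $\sigma$ and set $b_j=1_{\{h(Z^j)=h(A)\}}$. These bits are independent Bernoulli($\pi$) variables. If $b_j=1$, then $Z^j$ contains $h(A)$ and contains no earlier pixel. So the membership sequence of the pixel $h(A)$ is at least $b$, and that of every earlier pixel is at most $1-b$.

Suppose $D(b)=1$. By the two properties of a vote, $\hat A$ contains $h(A)$ and no earlier pixel, so $h(\hat A)=h(A)$. Given $\sigma$, the event $D(b)=1$ has probability $\phi_D(\pi)$ and is independent of $Z$. Hence $h(\hat A)=h(Z)\ne\bot$ with conditional probability at least $\pi\phi_D(\pi)$. Averaging over $\sigma$ and using (3) completes the proof. ∎

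To obtain a decision rule, draw samples $z_t^1,z_t^2,\dots$ from $p_t(\cdot\mid x_t)$, independently in each image. By (1), the $j$-th samples of all images together form a sample from $p(\cdot\mid x)$. Apply (4) to the sampled masks of each class $k$.

The resulting masks $\hat A_k$ are disjoint. Indeed, if class $k$ has the sequence $b$ at a pixel, every other class has a sequence at most $1-b$. Pixels that no scored class wins receive a spare label. The rule is separable, because the vote at a pixel uses only the samples of its own image.

### 3.2. Choosing the Vote

Fix an optimal deterministic joint rule with masks $A_k(x)$, and write

$$u_k(x)=\mathbb E\,[J(A_k(x),Z_k)\mid x].$$

Then $V_{\rm joint}=\frac1K\sum_k\mathbb E\,u_k$. We apply Proposition 6 conditionally on $x$, with $A=A_k(x)$.

**One sample.** For $D(b)=b_1$ the rule outputs a posterior sample, so no spare label is needed. Here $\phi_D(\pi)=\pi$, and Jensen's inequality gives

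$$V_{\rm sep}\ge\frac1K\sum_k\mathbb E\,u_k^2\ge V_{\rm joint}^2.\tag{5}$$

Since $v-v^2\le1/4$ and $1-v^2\le2(1-v)$, this proves the bound 1/4 and the factor 2.

**Winning by two.** Split $b$ into consecutive pairs, and let $D(b)=1$ if a pair $11$ occurs before any pair $00$. Raising a bit destroys no $11$ and creates no $00$, and complementing exchanges the two kinds of pair. So $D$ is a vote, with

$$\phi_D(\pi)=\frac{\pi^2}{\pi^2+(1-\pi)^2}.$$

Expanding both sides verifies the identity

$$\pi\,\phi_D(\pi)-\frac{3\pi-1}{2}=\frac{(1-\pi)(2\pi-1)^2}{2\,(\pi^2+(1-\pi)^2)}.$$

The right side is nonnegative on $[0,1]$. Proposition 6 therefore gives, for every $x$ and every scored class,

$$\mathbb E\,[1-J(\hat A_k,Z_k)\mid x]\le\tfrac32\,\big(1-u_k(x)\big).\tag{6}$$

Averaging proves (2). Together with (5), this establishes all the guarantees in Theorems 3 and 4. Algorithm 1 states the rule.

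**Algorithm 1** Labeling one image

```
function WINBYTWO(posterior of the image)
    give every pixel a spare label
    mark every pair (pixel i, scored class k) as open
    while some pair is open do
        draw two independent posterior samples z', z''
        for each open pair (i, k) do
            if z'_i = k and z''_i = k then y_i ← k and close (i, k)
            if z'_i ≠ k and z''_i ≠ k then close (i, k)
    return y
```

After the first round at most two pairs per pixel are open, and each round closes a given open pair with probability at least 1/2. An image with $n$ pixels thus needs $O(\log(n+1))$ samples in expectation.

The majority of three samples is almost as good. It satisfies

$$1-\pi\phi_D(\pi)=(1-\pi)(1+\pi+\pi^2-2\pi^3)\le1.53\,(1-\pi),$$

which gives (6) with the factor 1.53.

### 3.3. Simulating the Other Images

We now prove the guarantee in Theorem 5. Fix a class $k$ and let $p_i$ be the posterior probability that pixel $i$ belongs to it. Write

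$$a(A)=\sum_{i\in A}p_i,\qquad\gamma_t=a(\mathcal V_t),\qquad\gamma=\sum_t\gamma_t.$$

We need a coarse form of the ratio-of-expectations approximation of [12]. Related reciprocal-moment bounds appear in [15].

**Proposition 7.** *For conditionally independent pixels and $A\neq\emptyset$,*

$$\frac{a(A)}{\gamma+|A|}\le\mathbb E\,[J(A,Z_k)\mid x]\le\frac{2\,a(A)}{\max\{\gamma,|A|\}}.\tag{7}$$

*Proof.* Condition on $x$. The variable $M=|Z_k\setminus A|$ has mean $\mu=\gamma-a(A)$ and is independent of $|Z_k\cap A|$. So the middle term equals $a(A)\,\mathbb E[1/(|A|+M)]$, and Jensen's inequality gives the lower bound.

For the upper bound, note that

$$\mathbb E\frac1{1+M}=\int_0^1\mathbb E\,s^M\,ds\le\int_0^1e^{-\mu(1-s)}ds\le\frac1\mu.$$

Thus $\mathbb E[1/(|A|+M)]\le1/\max\{|A|,\mu\}\le2/(|A|+\mu)$. Finally $|A|+\mu\ge\max\{\gamma,|A|\}$, because $a(A)\le|A|$. ∎

For $\theta>0$ let $q_k=P(u_k\ge\theta)$ and $q(\theta)=\frac1K\sum_kq_k$.

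**Proposition 8.** *Under the assumptions of Theorem 5, $V_{\rm sep}\ge\theta\,q(\theta)^2/448$.*

*Proof.* Put $\vartheta=\theta/4$. If $u_k(x)\ge\theta$, let $B_k(x)$ consist of the pixels of $A_k(x)$ with $p_i\ge\vartheta$. Otherwise let $B_k(x)=\emptyset$. In the first case (7) gives $a(A_k)\ge2\vartheta\max\{\gamma,|A_k|\}$. The discarded pixels have mass at most $\vartheta|A_k|$, so

$$a(B_k)\ge\vartheta\gamma>0.\tag{8}$$

*The rule.* For each $t$ form a vector $x^{(t)}$ by keeping $x_t$ and drawing all other observations afresh. Use independent draws for different $t$. The vectors $x^{(t)}$ are then independent, and each is distributed like $x$.

In image $t$, give class $k$ the pixels $B_k(x^{(t)})\cap\mathcal V_t$. These sets are disjoint for different $k$. Let $\hat B_k$ be their union over $t$. We show that

$$\mathbb E\,J(\hat B_k,Z_k)\ge\vartheta q_k^2/56.\tag{9}$$

*Weights.* Assume $q_k>0$, and let $m$ be a median of $\gamma$ conditional on $u_k\ge\theta$. Define

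$$\omega_t(x)=\frac{a(B_k\cap\mathcal V_t)}{a(B_k)}\quad\text{if }u_k\ge\theta\text{ and }\gamma\ge m,$$

and $\omega_t(x)=0$ otherwise. The variables $\hat\omega_t=\omega_t(x^{(t)})$ are independent and lie in $[0,1]$. Their expectations sum to a number in $[q_k/2,q_k]$.

The vectors $x$ and $x^{(t)}$ give the same beliefs in image $t$. Applying (8) to $x^{(t)}$ therefore yields

$$a(\hat B_k\cap\mathcal V_t)\ge\vartheta\,\hat\omega_t\max\{m,\gamma_t\}.\tag{10}$$

*The other images.* For the real test set, consider the event

$$F_t=\Big\{\gamma-\gamma_t\le m\ \text{ and }\ \sum_{s\ne t}\hat\omega_s<4\Big\}.$$

It is determined by the vectors $x^{(s)}$ with $s\neq t$, so it is independent of $\hat\omega_t$. Its first condition holds with probability at least $P(\gamma\le m)\ge q_k/2$. By the Chernoff bound, the second fails with probability at most $(eq_k/4)^4\le q_k/4$. Hence $P(F_t)\ge q_k/4$, and

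$$Y=\sum_t\hat\omega_t1_{F_t}\quad\text{satisfies}\quad\mathbb EY\ge q_k^2/8.$$

Also $Y\le5$, since any one of the events $F_t$ implies $\sum_s\hat\omega_s<5$.

*The score.* On $F_t$ we have $\gamma\le2\max\{m,\gamma_t\}$. Summing (10) over these $t$ gives $a(\hat B_k)\ge\vartheta\gamma Y/2$. Every pixel of $\hat B_k$ has $p_i\ge\vartheta$, so $|\hat B_k|\le a(\hat B_k)/\vartheta$. If $Y>0$, then $\hat B_k\ne\emptyset$, and by (7) its expected IoU given $x$ and the simulated observations is at least

$$\frac{a(\hat B_k)}{\gamma+a(\hat B_k)/\vartheta}\ge\frac{\vartheta Y}{2+Y}\ge\frac{\vartheta Y}{7}.$$

Taking expectations proves (9).

Unclaimed pixels receive a spare label. If there is none, then $K\ge2$, and we give all of them to one class chosen uniformly at random. Each class then keeps exactly its mask $\hat B_k$ with probability at least 1/2. Averaging (9) over $k$ and using Jensen's inequality gives $V_{\rm sep}\ge\vartheta q(\theta)^2/112$, as claimed. ∎

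To finish, write $V=V_{\rm sep}$. By (5) we may assume $V>0$. Proposition 8 gives $q(\theta)\le\sqrt{448V/\theta}$, while (5) and Markov's inequality give $q(\theta)\le V/\theta^2$. We use the first bound below $\theta_0=(V/448)^{1/3}$ and the second above it:

$$V_{\rm joint}=\int_0^1q(\theta)\,d\theta\le2\sqrt{448\,V\theta_0}+\frac V{\theta_0}=3\cdot448^{1/3}\,V^{2/3}\le23\,V^{2/3}.$$

## 4. Examples and Lower Bounds

All our examples use the same mechanism. Several classes compete for a region of one image, and the other images determine for which of these classes the region matters. Throughout, $L$ is a large integer and $0$ denotes a background label.

### 4.1. An Ambiguous Image

Let $R$ be a set of $r$ classes. The image $G(R,m)$ consists of an *object* of $m$ pixels and, for each $k\in R$, of $L$ *decoy* blocks of $m$ pixels each.

Under the posterior, the whole object takes a uniformly random label from $R$. Every other class in $R$ occupies one of its own decoy blocks, chosen uniformly. All remaining pixels have label $0$.

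**Proposition 9.** *Fix observations for which one image is $G(R,m)$, and let $k\in R$. Suppose the other images surely contain at most $\rho m$ pixels of class $k$. If a mask $A\subseteq\mathcal V$ contains a fraction $\xi$ of the object, then*

$$\mathbb E\,J(A,Z_k)\le\frac\xi r+\frac1L+\rho.$$

*If $A$ equals the object, then $\mathbb E\,J(A,Z_k)\ge1/(r(1+\rho))$.*

*Proof.* Class $k$ always has exactly $m$ pixels in $G(R,m)$, so $|A\cup Z_k|\ge\max\{m,|A|\}$. The expected intersection is $\xi m/r$ on the object, at most $|A|/L$ on the decoys, and at most $\rho m$ elsewhere. This proves the upper bound.

For the lower bound, the object has label $k$ with probability $1/r$, and in that case $J\ge1/(1+\rho)$. ∎

### 4.2. The Loss Factors

We prove parts (a) and (b) of Theorem 3. Fix $\eta\in(0,1)$ and choose $\beta$ with $(1-\beta)^{N-1}=\eta$.

Each image is independently *ambiguous* with probability $\delta$ and *plain* otherwise, and its type is observed. The labeling of a plain image is observed too. In it, each scored class independently has $L^2$ pixels with probability $\beta$, and one pixel otherwise.

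Condition on exactly one image being ambiguous. Call a class *small* if it has one pixel in every plain image. Classes are small independently with probability $\eta$. A separable rule gives fractions $\xi_k$ of the ambiguous object to the classes $k$, and these fractions do not depend on which classes are small.

Under this conditioning we bound the expected loss summed over classes. We call it $\ell_{\rm sep}$ for an arbitrary separable rule and $\ell_{\rm joint}$ for the joint rules below. Both joint rules label all plain images correctly.

**(a)** Let $\mathcal C=\{1,2\}$ and let the ambiguous image be $G(\{1,2\},L)$. By Proposition 9, a small class $k$ has expected IoU at most $\xi_k/2+N/L$. Since $\xi_1+\xi_2\le1$,

$$\ell_{\rm sep}\ge\eta\,(3/2-2N/L).$$

The joint rule labels the decoys $0$ and gives the object to a small class if there is one. That class is predicted perfectly with probability 1/2. A class that is not small loses at most $2/L$. Hence

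$$\ell_{\rm joint}\le\eta+\eta^2+4/L.$$

**(b)** Let $\mathcal C=\mathcal Y=\{1,\dots,K\}$. The ambiguous image now consists only of an object of $L$ pixels with one uniformly random label, so $\sum_k\xi_k=1$.

Let $k$ be small. If the object has label $k$, the class loses at least $1-\xi_k-N/L$. Otherwise it loses at least

$$\frac{\xi_kL}{\xi_kL+N-1}\ge\xi_k(1-N/L).$$

These cases have probabilities $1/K$ and $1-1/K$. Summing over $k$ gives

$$\ell_{\rm sep}\ge\eta\,(2-2/K-2N/L).$$

The joint rule gives the object to a class that is not small, or to any class if all are small. Only this class and the true class can incur a loss, and each loses at most $1/L$ unless it is small. Hence

$$\ell_{\rm joint}\le\eta+\eta^K+2/L.$$

**Removing the conditioning.** Exactly one image is ambiguous with probability $P_1=N\delta(1-\delta)^{N-1}$. If none is, the joint rules lose nothing. In both parts, therefore,

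$$K(1-V_{\rm sep})\ge P_1\ell_{\rm sep},\qquad K(1-V_{\rm joint})\le P_1\ell_{\rm joint}+KN^2\delta^2,$$

where $\ell_{\rm sep}$ refers to an optimal separable rule. For large $L$ we have $V_{\rm sep}<1$, and so $V_{\rm joint}<1$ by (5). Letting $\delta\to0$, then $L\to\infty$, then $\eta\to0$ gives the ratios $3/2$ and $2-2/K$. ∎

### 4.3. The Score Curve

We prove parts (a) and (b) of Theorem 4. We leave the label $0$ unscored. Scoring it changes the value of any rule by at most $1/(K+1)$, which tends to zero in the examples.

**(a)** First let $v=1/r$. Take $N=T$ images and $K=T+r-1$ classes. Start with $R_1=\{1,\dots,r\}$. For $t<T$, choose $c_t$ uniformly from $R_t$ and set

$$R_{t+1}=(R_t\setminus\{c_t\})\cup\{r+t\}.$$

Image $t$ is $G(R_t,L^t)$, with observation $x_t=R_t$. Given the observations, the true labelings are drawn independently, so (1) holds.

Class $c_t$ appears for the last time in image $t$. Proposition 9 thus applies to it with $\rho=1/(L-1)$. A joint rule can read $c_t$ from $R_t$ and $R_{t+1}$. It gives object $t$ to class $c_t$ for each $t<T$ and labels everything else $0$, which shows

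$$V_{\rm joint}\ge\frac{T-1}{K}\cdot\frac{1-1/L}{r}.$$

Given $x_1,\dots,x_t$, the class $c_t$ is uniform on $R_t$. So a sequential rule gives it an expected fraction at most $1/r$ of object $t$. Bounding the scores of the $r$ classes in $R_T$ by one, we obtain

$$V_{\rm seq}\le\frac1{r^2}+\frac1L+\frac1{L-1}+\frac rK.$$

As $L,T\to\infty$ the two bounds tend to $v$ and $v^2=g(v)$.

For $v\in[1/2,1]$ take $r=2$ and add classes that occupy one known pixel in every image. Let these form a fraction tending to $2v-1$ of all classes. The two bounds then tend to

$$(2v-1)+\tfrac12(2-2v)=v\qquad\text{and}\qquad(2v-1)+\tfrac14(2-2v)=g(v).$$

**(b)** Each fixed trajectory $R_1,\dots,R_T$ defines an i.i.d. model, as follows. To generate an image, draw $t\in\{1,\dots,T\}$ and $j\in\{1,\dots,H\}$ uniformly and output $G(R_t,L^{tH+j})$.

Choose $N$ large and then $H$ large. With probability arbitrarily close to one, every index $t$ occurs and the $N$ object sizes are distinct. In that case Proposition 9 applies to class $c_t$ and the largest image of index $t$, again with $\rho=1/(L-1)$. The lower bound on $V_{\rm joint}$ therefore holds for every trajectory, up to an arbitrarily small error.

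The posterior of an image of index $t$ reveals only $R_t$ about the trajectory. If we average over a random trajectory, the given rule thus assigns to $c_t$ an expected fraction at most $1/r$ of that image's object. So the upper bound of part (a) holds for this rule on average, up to the same error, and hence for some trajectory. Known classes are added as before. ∎

### 4.4. Conditionally Independent Pixels

We prove the second statement of Theorem 5. Let $K=2^N$ and let $0$ be a spare label. The images are i.i.d., and all pixel labels are conditionally independent.

Each image has one *shared* pixel whose label is uniform on $\{1,\dots,K\}$. For each class $k$ it also has a *cloud* of pixels, each with label $k$ with probability $1/L$ and label $0$ otherwise. Independent, observed fair coins decide whether each cloud has $L$ or $L^2$ pixels.

A class has only small clouds with probability $1/K$. So with probability at least $1-1/e$ some class does. The joint rule gives such a class the $N$ shared pixels and labels the rest $0$. By (7) this class has expected IoU at least

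$$\frac{N/K}{2N+N/K}\ge\frac1{3K}.$$

Hence $V_{\rm joint}\ge(1-1/e)/(3K^2)>1/(5K^2)$.

Now consider a separable rule that gives $n_k$ shared pixels to class $k$. Write $\gamma^{(k)}$ for the total belief of that class. By (7) its expected IoU given $x$ is at most

$$\frac2L+\frac{2n_k}{K\gamma^{(k)}}.$$

We always have $\gamma^{(k)}\ge N$. The class chosen for a shared pixel is independent of the other $N-1$ images. Except with probability $2/K$ it has a large cloud in one of them, and then $\gamma^{(k)}\ge L$. Summing over the shared pixels gives

$$K\,V_{\rm sep}\le\frac{2K}L+\frac{2N}{K}\Big(\frac2{KN}+\frac1L\Big).$$

For large $L$ we obtain $V_{\rm sep}<5/K^3$. Therefore

$$V_{\rm joint}\ge5^{-5/3}\,V_{\rm sep}^{2/3}\ge V_{\rm sep}^{2/3}/15.$$

Here $V_{\rm sep}$ is positive by (5) and tends to zero as $N\to\infty$.

To score the label $0$ as well, place many independent copies of the construction, with disjoint sets of classes, in each image. The strict bounds above hold for each copy, and the weight of label $0$ in the average tends to zero. ∎

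## 5. Discussions

**Sampling units and pooling.** The effect that Nowozin pointed out can be large. In Section 4.4, under exactly his independence assumptions, seeing the other images multiplies the score by at least $K/25$. Its effect on the loss is nevertheless bounded by a small constant. All our examples rely on very unequal sizes of a class across images. They describe the worst case and do not estimate the gain on any particular benchmark.

**One decision for every way of pooling.** The vote (4) acts on each pixel separately, so it commutes with restriction to a subset of the pixels. Inequality (6) therefore holds on every subset, against the best mask for that subset and class. Given a spare label, the output of Algorithm 1 is simultaneously within a factor 3/2 of the optimal expected loss for per-image scores, per-batch scores and the pooled score, with any fixed class weights.

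**Computational tractability.** The case $N=1$ of (6) is informative by itself. Given a spare label, it yields a 3/2-approximation to the optimal mean IoU loss for any posterior that can be sampled and any number of mutually exclusive classes. No optimization problem has to be solved.

**What remains open.** We have not determined the exact loss factor for fixed $K$ without a spare label, nor the exact score curve strictly between consecutive points $1/r$. For independent images of known distribution, the largest gap may be smaller than 1/4, and we do not know whether the exponent 2/3 holds for dependent pixels. Conversely, the examples of Section 4.2 use dependent pixels, and the loss factors may improve for conditionally independent ones.

## 6. Conclusion

Pooling the intersection-over-union score couples the decisions on unrelated images. We have bounded the cost of ignoring this coupling for every posterior that factorizes over images. The cost is a factor of at most 3/2 in expected loss with a spare label and at most 2 without one. Neither constant can be improved in general, even for i.i.d. images, and both are achieved by rules that use only posterior samples of the image at hand.
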